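# How Rare Is Partial Mass Summation in Event-Triggered Quantized Average Consensus?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic event-triggered averaging algorithm of Rikos and Hadjicostis either gathers all initial values into one mass, so that every node also learns the network size $n$, or leaves several identical masses circulating forever. We ask how likely the second outcome is when the initial values are independent and uniform on $K$ quantization levels. On every strongly connected digraph and for all transmission orders, we bound its probability by $8n^2K^{-1/\lfloor\log_2 n\rfloor}$. This is at most $8/n$ once $K\ge n^{3\log_2 n}$. Conversely, there is a constant $c>0$ such that, for large even $n$ and $2\le K\le n^{c\log_2 n}$, suitably chosen orders on the complete bipartite digraph produce this outcome with probability at least $1/2-o(1)$. Thus, in the worst case over digraphs and orders, $\Theta(\log^2 n)$ uniformly random bits per initial value are necessary and sufficient for full mass summation with high probability.

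## I. INTRODUCTION

Distributed averaging asks a group of agents to compute the mean of their initial values by communicating with their neighbors. When links and memories are digital, the agents must work with quantized values. Many protocols for this setting use randomness, either in the choice of links [3] or as dither added before quantization [4].

Rikos and Hadjicostis [1], [2] proposed a deterministic alternative for directed networks. Integer *masses* are forwarded in round-robin order, as in the rotor-router model [5], [6]. They are summed when they meet, and an event trigger holds a mass back at any node that has seen a larger one. The execution ends in *full mass summation*, with one mass left, or in *partial mass summation*, with several identical masses left. The nodes obtain the exact average in both cases, but only the first gives them the number of nodes and the total of the values.

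Partial summation is illustrated in [1] on a symmetric ring and is described as rare in [2]. We are not aware of a quantitative version of that description. Partial summation requires an exact tie between sums over disjoint sets of nodes. For random values on $K$ levels, a union bound over pairs of sets gives probability at most $4^n/K$. The isolation lemma [7] might suggest that the truth is $\mathrm{poly}(n)/K$. However, the sets being compared depend on the outcomes of earlier comparisons.

In this paper we show that the worst-case threshold is $K=n^{\Theta(\log n)}$. Above it, summation is full with high probability on every network. Below it, there are transmission orders under which the unmodified algorithm splits the random values into two halves of exactly equal sum, with high probability whenever their total is even.

The same scale is known for the differencing method of Karmarkar and Karp for number partitioning [8], [9], [10]. We borrow from that method the idea of gaining a polynomial factor of precision in each of logarithmically many rounds. The method itself does not apply here, because masses cannot be subtracted and a mass that loses a comparison stays put until another is added to it. Our upper bound varies one coordinate at a time, as in [7].

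## II. PRELIMINARIES

Logarithms are to base two. Let $\mathcal G_d=(\mathcal V,\mathcal E)$ be a strongly connected digraph with $n\ge2$ nodes and no self-edges. Each node numbers its outgoing edges $0,1,2,\dots$ and uses them cyclically. These numberings are the *orders*.

A mass is a pair $(z,y)$, consisting of its *size* and its *value*. Masses are compared lexicographically, size first. Algorithm 2 of [1] operates synchronously as follows.

**Initialization:** Node $v_j$ sets its state to $(1,y_j[0])$ and transmits the mass $(1,y_j[0])$ on edge $0$.

**Iteration:** At each step $k=1,2,\dots$, a node adds the masses it receives to any mass it holds. If the result is at least its state, the node copies the result to its state and transmits it on its next edge. We then say that the mass *passes*. Otherwise the node keeps the mass, which is *parked*.

We use two standard facts.

**(F1)** Let $Y_1,\dots,Y_N$ be independent integer variables, and let $F(x)=\frac1N\sum_j\Pr(Y_j<x)$. Choose $b$ of them uniformly at random. By Hoeffding's inequalities for independent variables and for sampling without replacement [11], the fraction lying below a given $x$ is within $\eta$ of $F(x)$, except with probability $4e^{-\eta^2b/2}$. Applying this at $O(1/\eta)$ quantiles, the same holds for all $x$ at once, except with probability $O(1/\eta)e^{-\Omega(\eta^2b)}$. We then call the sample *$\eta$-representative*.

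**(F2)** A sum $Y$ of $Z$ independent uniform variables on $\{1,\dots,K\}$, $K\ge2$, has a symmetric log-concave probability function $p$. Its maximum satisfies
$$\frac1{KZ}\le p_{\max}\le \frac1{\sqrt{\operatorname{Var}Y}}\le\frac4{K\sqrt Z};$$
see [12, Theorem 1.1 and Corollary 4.3]. Log-concavity implies that $p(x)/\Pr(Y\ge x)$ is nondecreasing on the support.

## III. PROBLEM FORMULATION

Let $S=\sum_jy_j[0]$. Summation is *full* if the mass $(n,S)$ is eventually formed. It is *partial* if, from some step on, there are $\alpha\ge2$ masses, each equal to $(n/\alpha,S/\alpha)$.

Call $C\subseteq\mathcal V$ a *cluster* if, at some step, one mass is the sum of exactly the initial masses of $C$. The first such step is its *birth*, and $y(C)$ denotes its value. Masses never split, so two clusters are nested or disjoint. A *tie* is a pair of distinct clusters with equal size and equal value.

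**Example 1.** On the ring $v_1\to v_2\to v_3\to v_4\to v_1$, the values $(9,3,9,3)$ produce two masses $(2,12)$ that never merge [1]. The values $(9,3,9,5)$ produce $(2,12)$ and $(2,14)$ instead. The former parks at $v_1$ at step $4$, and the latter collects it at step $6$.

Fix the digraph and the orders, and then draw the initial values independently and uniformly from $\{1,\dots,K\}$. Let $\pi(n,K)$ be the probability that summation is not full, maximized over all strongly connected $n$-node digraphs and all orders. We prove that
$$\pi(n,K)\le 8n^2K^{-1/\lfloor\log n\rfloor}\tag{1}$$
for all $n\ge2$ and all $K$. We also prove that, for an absolute constant $c>0$,
$$\pi(n,K)\ge \tfrac12-o(1)\qquad\text{for even } n\to\infty \text{ and } 2\le K\le n^{c\log n}.\tag{2}$$

## IV. FULL MASS SUMMATION UNDER FINE QUANTIZATION

We first reduce the problem to ties, and then bound the probability of a tie.

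**Proposition 1.** *An execution without ties ends in full mass summation.*

*Proof.* After the last merge, let $C$ be the largest remaining mass. It is unique because there are no ties. Every state records a cluster contained in a remaining mass, so $C$ always passes. No other mass can pass a node after $C$ has passed it. Hence a node that $C$ visits infinitely often sends $C$ along each of its outgoing edges infinitely often. By strong connectivity, $C$ visits every node infinitely often. Any other mass would therefore be parked and then merged with $C$, which is impossible after the last merge. ∎

**Proposition 2.** *Consider any strongly connected digraph with any fixed orders. Suppose the $y_j[0]$ are independent, each uniform on a set of $K$ consecutive integers that may depend on $j$. Then summation is full with probability at least $1-8n^2K^{-1/H}$, where $H=\lfloor\log n\rfloor$.*

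*Proof.* A cluster has *class* $h$ if its size lies in $[2^h,2^{h+1})$. Distinct clusters of equal size are disjoint, so their class is at most $H-1$. Put
$$g_h=K^{1-(h+1)/H},\qquad 0\le h\le H-1.$$
Call two distinct clusters of equal size and class $h$ *close* if their values differ by less than $g_h$. Let $\mathcal B_h$ be the event that $h$ is the least class containing a close pair. Since $g_h\ge1$, a tie implies one of these events.

At most $3g_h$ integers lie at distance less than $g_h$ from a given integer. In particular, $\Pr(\mathcal B_0)\le\frac32n^2K^{-1/H}$.

Suppose that $\mathcal B_h$ occurs with $h\ge1$. Take a close pair $C,C'$ of class $h$, with $C'$ born no later than $C$. The smallest of the clusters that merged to form $C$ has size at most $|C|/2<2^h$. Choose a node $v_i$ in it. Then $C$ is the first cluster of size at least $2^h$ that contains $v_i$.

Let $\mathcal B_{h,i}$ be the event that $\mathcal B_h$ occurs and that the first cluster of size at least $2^h$ containing $v_i$ has class $h$ and is close to a cluster born no later. We have shown that $\mathcal B_h=\bigcup_i\mathcal B_{h,i}$.

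Fix all initial values except $y_i[0]$. Divide the range of $y_i[0]$ into at most $2K/g_{h-1}$ windows of at most $\lceil g_{h-1}\rceil$ consecutive integers. Suppose that $x$ and $x'$ lie in the same window and that both lead to $\mathcal B_{h,i}$. Let $C$ be the cluster described above for $x$.

We claim that the two executions form the same clusters, at the same nodes and steps, up to and including the birth of $C$. By induction on the step, it suffices to check that each earlier comparison has the same outcome. The outcome could differ only for two distinct clusters of equal size, one of which contains $v_i$. Before the birth of $C$, such a pair has class less than $h$. It is not close in the execution for $x$, so its values differ by at least $g_{h-1}>|x-x'|$. This proves the claim.

Thus $C$ and its possible partners are the same for $x'$ as for $x$. There are at most $n/2^h$ partners, and none contains $v_i$. Each is close to $C$ for at most $3g_h$ choices of $x'$. Therefore
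$$\Pr(\mathcal B_{h,i})\le\frac1K\cdot\frac{2K}{g_{h-1}}\cdot\frac{3g_hn}{2^h}=6n\,2^{-h}K^{-1/H}.$$
Summing over $i$ and $h\ge1$ and adding $\Pr(\mathcal B_0)$ gives at most $8n^2K^{-1/H}$. Proposition 1 completes the proof. ∎

**Remark 1.** The randomness can be supplied as dither. Suppose the nodes hold arbitrary integers $x_j$ and know a bound $n'\ge n$. They can run the algorithm on $n'Kx_j+u_j$, where the $u_j$ are independent and uniform on $\{0,\dots,K-1\}$ and $\log K=\lceil3\log^2n'\rceil$. With probability at least $1-8/n$, every node eventually holds $n$ and $\lfloor S/(n'K)\rfloor=\sum_jx_j$.

## V. A PARTITIONING PROGRAM WITH EVENT-TRIGGERED COMPARISONS

We prove (2) in two stages. This section gives a centralized program that prepares small corrections for balancing two large masses. Section VI implements the program by a choice of orders.

The program works in *levels*. A level starts with a list of *live* masses of equal size. The program never reads their values, but it may *test* a live mass $T$ against any other mass $U$ of the level, live or not. If $y(T)<y(U)$, then $T$ *loses* and becomes parked. Otherwise $T$ stays live. The program sees the outcome.

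At the end of a level, the program *joins* disjoint pairs, each consisting of one live and one parked mass. Their sums are the live masses of the next level. It also *outputs* some other live masses and discards the rest.

### A. Sorting one level

Every join needs a live mass. We must therefore locate the values of a constant fraction of the masses without letting those masses lose.

Let $\rho$ and $N\ge\rho^{14}$ be large powers of two, and put $M=N/(16\rho)$. Suppose a level has $N$ masses with independent values, each taking any given integer with probability at most $\rho^{-2}$. Define $F$ as in (F1).

**Initialization:** Choose the following disjoint batches at random:

- a batch of $\rho^6$ *candidates*, and a sample of $\rho^6$ masses for each candidate;
- *reference* batches $R_1,\dots,R_\rho$, each of $M$ masses;
- *probe* batches $Q_b$, for $2-\rho/2\le b\le3\rho/2$, each of $5M$ masses;
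- a batch $X$ of $\rho M$ masses.

**Step 1. Choosing thresholds:** Test the members of each sample against its candidate. For $|i|<\rho/2$, select the candidate whose fraction of losing sample members is nearest to $1/2+i/\rho$, and denote its value by $t_i$. Set $t_i=-\infty$ for $i\le-\rho/2$ and $t_i=\infty$ for $i\ge\rho/2$. *Cell* $i$ is the interval $[t_i,t_{i+1})$.

**Step 2. Labelling:** For $a=1,\dots,\rho$, and within each $a$ for $i=\rho/2-1$ down to $-\rho/2$, perform the following *stage* $(a,i)$. First test every live member of $Q_{a-i}$ against $t_i$, if $t_i$ is finite. Then take each unlabelled $U\in R_a$ in turn and test the live members of $Q_{a-i}$ against it, stopping at the first loss. If a loss occurs, give $U$ the label $i$.

*Pile* $i$ consists of all references labelled $i-1$ or $i$.

**Step 3. Parking:** Test each member of $X$ against the finite $t_i$ with $128\mid i$, in increasing order, until it loses. *Block* $i$ consists of the members that survive $t_i$ and lose to $t_{i+128}$, both thresholds being finite.

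**Proposition 3.** *With probability $1-e^{-\Omega(\rho^2)}$, the following hold for $|i|<\rho/2$:*

*(a) $F(t_i)=1/2+i/\rho+O(\rho^{-2})$;*

*(b) pile $i$ has at least $(1-o(1))M$ members, all live and with values in $[t_{i-1},t_{i+2})$;*

*(c) every block has at least $M$ members.*

*Moreover, condition on the batches, the values outside $X$, and all test outcomes. These data determine whether (a)–(c) hold. Given these data, the members of the blocks are independent, and a member of block $i$ has its original law conditioned on $[t_i,t_{i+128})$.*

*Proof.* Put $\eta=\rho^{-2}$. By (F1), we may assume that all batches and samples are $\eta$-representative. The jumps of $F$ are at most $\eta$, so some candidate has $F$-value within $3\eta$ of $1/2+i/\rho$. The selected candidate is then within $5\eta$. This proves (a). It follows that every batch has a fraction $(1+o(1))/\rho$ of its members in each cell, which gives (c).

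For (b), we show by induction over the stages that, after stage $(a,i)$, every unlabelled member of $R_a$ is below $t_{i+1}$.

Before this stage, these members are below $t_{i+2}$. A reference labelled during the stage exceeds a probe that is at least $t_i$, so it lies in cell $i$ or $i+1$. Hence at most $(2+o(1))M/\rho$ probes lose to references during the stage, and all of them are below $t_{i+2}$.

The batch $Q_{a-i}$ initially has $(5+o(1))M/\rho$ members in cell $i$. It was used earlier only in stages $(a-j,i-j)$ with $j\ge1$. Its members in cell $i$ survive all threshold tests made so far. They can have lost to references only in stages $(a-1,i-1)$ and $(a,i)$, which account for at most $(4+o(1))M/\rho$ losses. So one of them is live at the end of the stage. It survived a test against every reference of $R_a$ that remains unlabelled, and those references are therefore below $t_{i+1}$. This completes the induction.

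Consequently, every reference in cell $i$ receives label $i$ or $i-1$, and label $j$ occurs only in cells $j$ and $j+1$. References are never the tested mass, so they stay live. This proves (b).

Finally, each member of $X$ is compared only with thresholds, which do not depend on the values in $X$. This gives the last assertion. ∎

### B. The full program

Let $\kappa$ be a large absolute constant, fixed in Section VI, and put $c=1/(100\kappa^2)$. Assume that $n$ is large and $2\le K\le n^{c\log n}$. Let $r$ be the largest power of two with $r^\kappa\le n$, and set
$$\rho_0=r^{31},\qquad N_0=\rho_0^{14},\qquad Z=\lfloor n/(8N_0)\rfloor,\qquad\mu=(K+1)/2.$$
We take $\kappa$ large enough that $Z\ge\rho_0^5$.

Level $0$ has $N_0$ masses, each the sum of its own $Z$ initial masses. By (F2), their common law has $p_{\max}\le\rho_0^{-2}$. Put
$$\varepsilon_0=\frac1{\rho_0p_{\max}},\qquad \delta_1=128\varepsilon_0,$$
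and define the integer $L$ by $r^3\le\delta_1r^{1-L}<r^4$. Since $\rho_0\le\delta_1\le Kn$ and $n\le r^{2\kappa}$,
$$2\le L\le4c\kappa^2\log r+2\kappa\le\tfrac1{13}\log r.\tag{3}$$
For $1\le\ell\le L$, level $\ell$ will have $N_\ell=2^{13(L-\ell)}r^{29}\le r^{30}$ masses.

The outputs are grouped in *kits*. A kit consists of $14$ masses of one level, two designated *high* and twelve designated *low*.

**Level $0$:** Sort with $\rho=\rho_0$. Join $N_1$ members of block $0$ to members of pile $0$. Output $\rho_0^{10}$ kits, taking the high masses from pile $48$ and the low masses from pile $-8$.

**Levels $1\le\ell<L$:** Sort with $\rho=r$. For each multiple $i$ of $128$ in $[-r/4,r/4)$, join $M/2$ members of block $i$ to members of pile $-i$. This produces $N_\ell/2^{13}$ masses. Output $r$ kits from piles $48$ and $-8$ as before.

**Level $L$:** Identify many live masses of two consecutive values $t$ and $t+1$, as described in the proof below. Output $r^6$ kits in which one high mass has value $t+1$ and the other thirteen masses have value $t$.

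The piles used within a level are disjoint. Let $O$ denote the sum of all output masses. Its size $z(O)$ is even, is fixed in advance, and is at most $N_0Z\le n/8$.

To *apply* a kit to two masses $A$ and $B$ is to add seven of its members to each. Both high masses go to $B$ if $y(B)<y(A)$, and both go to $A$ otherwise.

**Proposition 4.** *The random choices of batches can be fixed so that, with probability $1-o(1)$ over the initial values, the program produces all its kits and has the following property. Whenever $D=y(A)-y(B)$ satisfies*
$$|D|\le|y(O)-\mu z(O)|+rK\sqrt n,\tag{4}$$
*applying the kits in order of level leaves $|D|\le1$. The program makes $r^{O(1)}$ tests and computes its decisions in time $r^{O(1)}$, with exponents independent of $\kappa$.*

*Proof.* We use random batches and fix them at the end by averaging. We maintain the following invariant at each level $\ell\ge1$.

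> Conditionally on the past, the values are independent. Each is uniform on an integer interval whose endpoints are within $\delta_\ell/32$ of $\tau_\ell$ and $\tau_\ell+\delta_\ell$, respectively, for a common $\tau_\ell$.

*Thresholds at level $0$.* By (F2) and symmetry, $p(x)=(1-O(1/\rho_0))p_{\max}$ wherever $F(x)=1/2+O(1/\rho_0)$. Proposition 3(a) then gives
$$t_i=\theta_\ell+(i+o(1))\varepsilon_\ell\tag{5}$$
for $\ell=0$ and $|i|\le128$, with $\theta_0=Z\mu$.

*Thresholds at later levels.* Under the invariant, $F$ is exactly affine on the intersection of the intervals, with slope $f\in[0.9/\delta_\ell,\,1.1/\delta_\ell]$. This intersection contains every $x$ with $F(x)\in[0.1,0.9]$. For $\ell<L$, put $\varepsilon_\ell=1/(rf)$ and $\delta_{\ell+1}=128\varepsilon_\ell$. Then $1\le r\delta_{\ell+1}/\delta_\ell\le2^{13}$. By (3) and the definition of $L$,
$$\delta_\ell\ge r^3\quad(1\le\ell\le L),\qquad\delta_L\le r^5.$$
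In particular, Proposition 3 applies at each level $1\le \ell<L$, and (5) holds there for $|i|\le r/3$ and a suitable $\theta_\ell$.

*Preserving the invariant.* Condition as in Proposition 3. Joining a member of block $i$ to a member of pile $-i$ with value $s$ gives a value in
$$[\,t_i+s,\ t_{i+128}-1+s\,].$$
By (5) and Proposition 3(b), these endpoints are within $3\varepsilon_\ell$ of $2\theta_\ell$ and $2\theta_\ell+128\varepsilon_\ell$. The new values are conditionally independent. For $\ell\ge1$, they are exactly uniform on these intervals.

For $\ell=0$, each new value is within total variation distance $O(1/\rho_0)$ of uniform. We may therefore treat all $N_1$ of them as uniform, at a cost of $O(N_1/\rho_0)=O(1/r)$ in probability.

*The last level.* Choose $r^{14}$ candidates at random, each with its own random sample of $r^{14}$ masses, and test as in Step 1. By (F1), we may assume that these batches are $\eta$-representative with $\eta=r^{-6}$. Each candidate then has an estimate of its $F$-value with error at most $\eta$, whereas $f\ge0.9r^{-5}$.

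Let $t$ be the value of the candidate whose estimate is nearest to $1/2$. The candidates with estimates within $2\eta$ of that estimate are exactly those of value $t$. Among the candidates with still larger estimates, those within $2\eta$ of the smallest are exactly those of value $t+1$. Each group has at least $(f-2\eta)r^{14}\ge r^8$ members, which suffices.

*Applying the kits.* Since $2\cdot48=12\cdot8$, equation (5) and Proposition 3(b) show that the total value of a level-$0$ kit is within $29\varepsilon_0$ of $14Z\mu$. The later kits together contain at most $2N_1$ level-$0$ masses, each with value within $129\varepsilon_0$ of $Z\mu$. Hence
$$|y(O)-\mu z(O)|\le30\rho_0^{10}\varepsilon_0.$$
Also $K\sqrt n\le4K\sqrt{N_0Z}\le16\rho_0^8\varepsilon_0$ by (F2). So (4) implies $|D|\le31\rho_0^{10}\varepsilon_0$.

A kit of level $\ell<L$ replaces $|D|$ by $\big||D|-d\big|$. Here $d$ is a sum of two high–low differences and five low–low differences, so
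$$90\varepsilon_\ell\le d\le134\varepsilon_\ell.$$
After $k$ such kits, the imbalance is at most $\max\{134\varepsilon_\ell,\ |D|-90k\varepsilon_\ell\}$.

The kits of level $0$ therefore leave $|D|\le134\varepsilon_0\le2\delta_1$. For $1\le\ell<L$ we have $90r\varepsilon_\ell\ge2\delta_\ell$, so level $\ell$ reduces the bound from $2\delta_\ell$ to $2\delta_{\ell+1}$. The final $r^6$ kits have $d=1$, and they reduce $|D|\le2r^5$ to $|D|\le1$.

The total failure probability is $O(1/r)$. The bounds on tests and running time follow from the description of the program. ∎

## VI. PARTIAL MASS SUMMATION UNDER COARSE QUANTIZATION

Let $n$ be even. The complete bipartite digraph has two sides $\mathcal V_0,\mathcal V_1$ of $n/2$ nodes each, with all edges between the sides in both directions. We specify an initial part of the order at each node. The remaining edges are ordered arbitrarily.

### A. Building blocks

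**Sources:** Edge $0$ of every node leads to a designated *source* on the opposite side. A source chosen by $z\ge2$ nodes emits a mass of size $z$ on edge $1$ at step $1$. Every other node is then empty and has a state of size $1$. Thus any mass we use passes a non-source node that has not been visited before.

**Wires and junctions:** *Junctions* are designated non-source nodes of $\mathcal V_0$. A *wire* is a path of length at least two from a source or a junction to a junction. Its inner nodes have no other role, and each has its successor on the path as edge $1$. The wires leaving a junction are its *exits* $1,2,\dots$, listed in this order after edge $0$. We provide enough exits that no junction exhausts them during the construction, so each wire is used at most once.

**Schedule:** We assign times to the possible visits in the order in which they should occur. The length of a wire is the difference between its scheduled arrival and departure times. Alternative routes for the same visit receive the same arrival time. Masses from sources in $\mathcal V_0$ reach junctions at odd times, and those from sources in $\mathcal V_1$ do so at even times. Certain wires, called *short*, have length two and may be entered at different times in different executions.

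**Dump:** One junction, the *dump*, is visited first by a mass $B$ whose size exceeds the total size of everything else sent there. All those other masses park at the dump.

**Barriers:** A *barrier of height $h$* is a junction first visited by an auxiliary mass of size $h$, which takes exit $1$ to the dump. A later mass parks there if its size is below $h$, and takes exit $2$ if its size is above $h$.

**Sensors:** A *sensor* detects whether a mass $P$ has passed a junction. After the time scheduled for $P$, an auxiliary mass of size $2$ arrives. It may be followed by a mass $G$ with $4\le z(G)\le z(P)-3$. Exit $1$ is a short wire to a barrier of height $3$, beyond which the route of $P$ continues.

If $P$ comes, it proceeds unchanged and the later masses park at the junction. If $P$ does not come, the mass of size $2$ takes exit $1$ and parks at the barrier, and $G$ takes exit $2$. So $G$ emerges exactly when $G$ comes and $P$ does not.

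**Signals:** A bit is represented by the presence or absence of an auxiliary *signal* mass on a wire. Signal sizes decrease by $3$ in order of creation, from a maximum $\sigma$ to a minimum of at least $4$. To compute the NOR of earlier signals, send a new signal, in the role of $G$, through one sensor on the route of each input. A signal can pass any number of sensors in the role of $P$, so any Boolean circuit can be evaluated. Each signal finally goes to the dump or to one switch.

**Switches:** A *switch* is a junction reached first by a signal, if present, and then possibly by a mass of size at least $\sigma+3$. Exit $1$ is a short wire to a barrier of height $\sigma+1$. If the signal is absent, the large mass takes exit $1$ and passes the barrier. If the signal is present, it parks at the barrier and the large mass takes exit $2$. In either case the large mass is unchanged.

### B. Main result

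**Proposition 5.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large even $n$ and every $2\le K\le n^{c\log n}$, there are orders on the complete bipartite digraph such that, for independent uniform initial values in $\{1,\dots,K\}$,*
$$\Pr\big(S\text{ is even and summation is not partial with }\alpha=2\big)=o(1),$$
*uniformly in $K$. In particular, summation is partial with probability at least $1/2-o(1)$.*

*Proof.* We use the parameters of Section V and consider executions in which the program of Proposition 4 succeeds.

*Running the program.* Each mass of a level travels along its own *track* of wires. For each possible index of a test and each ordered pair $(T,U)$ of distinct tracks, create a *test junction* $u$. At the start of the level, the mass on track $U$ passes $u$ and returns to its track by exit $1$. This records that mass in the state of $u$.

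When the time for this test comes, a switch sends the mass on track $T$ to $u$ if the program requests the pair $(T,U)$. Otherwise that mass bypasses $u$. The two sizes are equal, so it parks at $u$ exactly when it loses the test.

Exit $2$ of $u$ is a short wire to a sensor junction $w$, at which the tested mass plays the role of $P$ and after which it returns to its track. A new signal is always sent to $w$ in the role of $G$. For a requested test, this signal emerges exactly when the test was lost. Circuits of size $r^{O(1)}$ compute all later switch settings from these signals.

At the end of the level, a chain of switches sends each live mass to a test junction, an output junction, or the dump. For a join, the live mass is sent to the junction $u$ where its partner is parked. Their sum has twice the recorded size, so it passes $u$ by the still unused exit $2$. At $w$, nothing is parked and exits $1$ and $2$ have been used. The sum therefore takes exit $3$, from which further switches send it to its track in the next level. An output mass takes exit $1$ of its output junction, a long *output wire* that delays it until it is needed.

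Call all junctions introduced so far, other than the dump, *program junctions*. The level masses acquire no auxiliary mass along their routes, so the network performs the program exactly.

*Choosing the sizes.* The sources in $\mathcal V_0$ share the $n/2$ initial masses of $\mathcal V_1$. They emit the $N_0$ level-$0$ masses, the auxiliary masses, and $B$, which takes the remainder. We will ensure that the auxiliary masses have total size at most $n/16$. Then $B$ initially has size at least $5n/16$.

There are two sources in $\mathcal V_1$. One emits a mass of size $z(O)/2$, which goes to the dump. The other emits a mass $A$ of size $(n-z(O))/2$, which is delayed on a long wire. All masses other than $A$ and $B$ have total size at most $n/4$. Hence the dump works as described.

*Collecting the discarded masses.* Exit $1$ of the dump returns $B$ to the dump after the program has ended, when all masses except $A$, $B$ and the outputs are parked. The subsequent exits lead to the program junctions, one exit for each. Give every program junction additional exits to the dump, as many as it has incoming wires.

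The mass $B$ passes every node it now meets. After each departure from the dump it follows unused wires, so it must return. It cannot enter an output wire, since those exits have already been used. Thus $B$ visits all program junctions, collects every parked mass, and leaves the dump by one final exit.

The duration of this tour depends on the values. It is at most the total length $W$ of the wires available to the tour, and $W=r^{O(1)}$. We schedule $B$ as if the tour took no time, so that $B$ runs late by a *lag* in $[0,W]$.

Now $B$ contains everything outside $A$ and $O$, so $z(B)=z(A)$. Identifying $A$ with its fixed set of nodes, we obtain
$$y(A)-y(B)=\sum_{v_j\in A}(y_j[0]-\mu)-\sum_{v_j\notin A}(y_j[0]-\mu)+\big(y(O)-\mu z(O)\big).$$
The difference of the two sums has mean zero and variance at most $nK^2$. By Chebyshev's inequality, (4) holds except with probability $r^{-2}$.

*Applying a kit.* To make $A$ or $B$ *take* some low masses, send it through a new junction, send the low masses there to park, and bring it back to collect them.

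Suppose $z(A)=z(B)$. We measure subsequent increases in size in units of one kit mass.

1. Send $A$, then $B$, and then both high masses together, to a new junction $u$. If $y(B)<y(A)$, then $B$ parks and leaves with the high masses. Otherwise $B$ passes and the high masses park. In both cases $B$ leaves by exit $2$.
2. Let $A$ take three low masses and return to $u$. It collects anything parked there and passes by exit $3$. Let $B$ take four low masses. The increases of $(A,B)$ are now $(3,6)$ in the first case and $(5,4)$ in the second.
3. Send $A$, then $B$, and then two low masses together, to a new junction $u'$. In the case $(3,6)$, $B$ passes and the low masses park. In the case $(5,4)$, $B$ parks and leaves with them. In both cases $B$ leaves by exit $2$ with increase $6$.
4. Let $A$ take two low masses and return to $u'$. After collecting anything parked there, it has increase $7$ and passes by exit $3$. Let $B$ take the last low mass.

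This applies the kit and restores $z(A)=z(B)$, without using any signals.

In steps 1 and 3, schedule the pair of kit masses two steps after the latest possible arrival of $B$. Each such step raises the bound on the lag by two, so the final bound is still $r^{O(1)}$. Separate all other consecutive visits by more than this final bound. The visits then occur in the stated order for every possible lag. We apply all kits in this way, in order of level.

*The final two masses.* By Proposition 4, the only remaining masses are $A$ and $B$, each of size $n/2$, and $|y(A)-y(B)|\le1$. If $S$ is even, both equal $(n/2,S/2)$. No state exceeds this pair, so both masses pass at every later step.

The mass $A$ has never been parked and is in $\mathcal V_0$ at even steps. The mass $B$, like all kit masses that may have released it, moves through $\mathcal V_0$ at odd steps. The two masses are therefore on opposite sides forever, however the remaining edges are ordered. Summation is partial with $\alpha=2$.

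*Counting the nodes.* The numbers of sources, junctions and wire nodes are $r^{O(1)}$, as are $\sigma$ and the total auxiliary size. The exponents do not depend on $\kappa$. Since $n\ge r^\kappa$, a sufficiently large constant $\kappa$ ensures that each side has enough nodes, that the auxiliary size is at most $n/16$, and that $Z\ge\max\{\rho_0^5,\sigma+3\}$.

Finally, $\mathbb E(-1)^S=\big(\mathbb E(-1)^{y_1[0]}\big)^n\ge0$ because $n$ is even. Hence $S$ is even with probability at least $1/2$. ∎

**Remark 2.** The constant $1/2$ cannot be increased in a statement covering all large even $n$. In partial summation, $\alpha$ divides both $n$ and $S$. If $n=2q$ with $q$ prime, partial summation thus requires $2\mid S$ or $q\mid S$. This has probability at most $1/2+1/q+2/K$.

**Remark 3.** Proposition 5 concerns the trigger of [1], which breaks ties in size by comparing sums. Suppose instead that each mass carried the largest of its members' independent random tags, used as a last tie-breaker. Tags of $O(\log n)$ bits are distinct with high probability, and the proof of Proposition 1 would then give full summation. The extra logarithmic factor is the cost of leaving the algorithm unchanged.

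## VII. CONCLUSIONS

For independent uniform initial values, we have shown that $n^{\Theta(\log n)}$ quantization levels are necessary and sufficient to make partial mass summation unlikely for all strongly connected digraphs and all orders. In particular, no bound of the form $\mathrm{poly}(n)/K^{\gamma}$ with fixed $\gamma>0$ holds for all networks.

The lower bound is asymptotic, its constant $c$ is very small, and its orders are chosen adversarially. The sharp constant in the exponent remains open, as does the probability of partial summation when the orders are themselves random.
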